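# The Price of Random Points in Noiseless Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the members of a uniformly bounded, translation invariant class can be recovered from $N$ well chosen function values with supremum norm error $O(N^{-\alpha})$, and that perturbations of the values are amplified by at most $\Lambda(N)$. Here $\Lambda>1$ is nondecreasing and grows at most polynomially. We determine, up to logarithmic factors, the best rate that this guarantees for $n$ noiseless observations at independent uniform points. No smoothness or convexity is assumed. For constant $\Lambda$ the rate is $n^{-\alpha}\exp\sqrt{2\alpha\log\Lambda\,\log n}$. For $\Lambda(N)=CN^\gamma$ it is $n^{-\alpha\kappa}$, where $\kappa=\max_{k\ge1}k/(1+\rho+\dots+\rho^k)$ and $\rho=1+\gamma/\alpha$. For every $\alpha$ and $\Lambda$ we construct a class on which no estimate beats the rate by more than a power of $\log n$. For convex classes and constant $\Lambda$ the rate improves to $(\log n/n)^\alpha$.

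Keywords: graph entropy, minimax rate, noiseless observations, random design, sampling inequality

## 1. INTRODUCTION

### 1.1 Recovery from Well Chosen Points

Let $\mathcal F$ be a class of functions on $[0,1]^d$. For a finite design $Z$ write $\|f\|_Z=\max_{z\in Z}|f(z)|$. Error bounds in scattered data approximation often take the form of a sampling inequality: a suitable design with at most $N$ points satisfies
$$\|f-g\|_\infty\le\Lambda(N)\,\|f-g\|_Z+AN^{-\alpha}\qquad(f,g\in\mathcal F).\tag{1}$$
Equivalently, for each $\delta\ge0$ some method recovers every $f\in\mathcal F$ with error at most $\Lambda(N)\delta+AN^{-\alpha}/2$ from values on $Z$ that are accurate to within $\delta$. For one direction, give the method the values of $(f+g)/2$. For the other, take the pointwise midrange of all functions compatible with the data.

Thus $\Lambda$ plays the role of a Lebesgue constant. For $(p,C)$-smooth functions and evenly spread points, (1) holds with $\alpha=p/d$ and constant $\Lambda$.

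### 1.2 The Problem Studied in this Paper

Let $X_1,\dots,X_n$ be independent and uniformly distributed on $[0,1]^d$. An estimate $m_n$ of an unknown $m\in\mathcal F$ is constructed from the pairs $(X_i,m(X_i))$ and judged by $\|m_n-m\|_\infty$.

Bauer, Devroye, Kohler, Krzyżak and Walk (2017) asked what becomes of the rate $N^{-p/d}$ in this setting. They proved that the minimax rate for $(p,C)$-smooth functions is $(\log n/n)^{p/d}$. We ask their question for all classes at once: *which rate at random points follows from (1) alone?*

Some homogeneity is needed, since otherwise all the information could be located at a few special points. Throughout, $\alpha>0$, and $\Lambda:[1,\infty)\to(1,\infty)$ is nondecreasing and of at most polynomial growth.

**Definition 1.** *A class $\mathcal F$ of measurable functions $[0,1]^d\to[-1,1]$ is* $(\alpha,\Lambda)$-recoverable *if there is $A>0$ with the following property. For every real $N\ge1$ there is a random design $Z=(Z_1,\dots,Z_{N'})$ of fixed size $N'\le N$ such that each $Z_j$ is uniformly distributed and (1) holds for every realization of $Z$.*

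The $Z_j$ may be arbitrarily dependent. In particular, if $\mathcal F$ consists of periodic functions and is translation invariant, *one deterministic design satisfying (1) for each $N$ suffices*, because we can shift it by a uniform random vector.

### 1.3 Main Results

For $N\ge1$ put
$$T_0=N,\qquad T_{l+1}=T_l\,\Lambda(T_l)^{1/\alpha},\qquad n^*(N)=\min_{k\ge1}\,(T_0T_1\cdots T_k)^{1/k}.\tag{2}$$
For large $n$ let $N_n=\sup\{N\ge1:n^*(N)\le n\}$.

We show that, in the worst case and up to logarithmic factors, $N$ well chosen points are worth $n^*(N)$ random ones. Every $(\alpha,\Lambda)$-recoverable class admits an estimate with error $N_n^{-\alpha}$, up to a power of $\log n$. On a suitable translation invariant class no estimate does better, again up to a power of $\log n$.

Consequently the loss can exceed every power of $\log n$ even when $\Lambda$ is constant. When $\Lambda$ grows polynomially, the exponent itself can drop, and we find its exact worst value. On the other hand, the purely logarithmic loss found by Bauer et al. extends to every convex recoverable class with constant $\Lambda$.

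### 1.4 Discussion of Related Results

Kohler and Krzyżak (2013) studied the $L_1$ error for smooth functions observed without noise. Krieg, Novak and Sonnleitner (2022) determined the rates of independent uniform sampling for isotropic Sobolev classes in all $L_q$ norms. Like Bauer et al. (2017), these papers use local approximation, which is not available for a general class.

More general comparisons of random and optimal points rest on least squares approximation from linear spaces. See the surveys of Sonnleitner and Ullrich (2023) and Krieg and Ullrich (2026). Krieg, Pozharska, Ullrich and Ullrich (2023) lift $L_2$ bounds of this kind to the supremum norm. The result is sharp for many Hilbert spaces, but the lifting costs at least the square root of the dimension of the approximating space.

Closest to our question is a transfer principle of Dai and Prymak (2026), which turns a deterministic norming set for a translation invariant linear space into a random one. We treat arbitrary nonlinear classes and prove a matching lower bound for all estimates.

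Our proofs borrow three ideas. The general upper bound uses graph entropy and its subadditivity (Körner (1973, 1986)). The lower bound uses recursive additive secret sharing (Benaloh and Leichter (1990)). The estimate for convex classes corrects its residual repeatedly by Monte Carlo integration, as Wasilkowski and Woźniakowski (2007) and Krieg (2019) do in $L_2$.

### 1.5 Notation

Logarithms are natural, and $I(\cdot\,;\cdot)$ denotes mutual information. The letters $c,c_1,c_2,\dots$ denote positive constants. They do not depend on $n$, $N$ or $m$, and the value of $c$ may change between occurrences. A nonempty set of functions is *$\varepsilon$-small* if its diameter in $\|\cdot\|_\infty$ is at most $\varepsilon$. On the circle $\mathbb T=\mathbb R/\mathbb Z$, the distance of $s$ from $0$ is $|s|$.

### 1.6 Outline

Section 2 constructs the estimates and Section 3 states the theorems. Section 4 evaluates the rates in special cases. The proofs are in Section 5, apart from one lemma on a lacunary series, which is proved in the appendix.

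## 2. DEFINITION OF THE ESTIMATES

### 2.1 The Main Idea

A random sample need not contain anything resembling a good design, so we compare the two through the information they carry. By (2),
$$\Lambda(T_l)\,T_{l+1}^{-\alpha}=T_l^{-\alpha}.\tag{3}$$
Hence $T_l$ function values of accuracy $T_{l+1}^{-\alpha}$ determine the function to an accuracy of order $T_l^{-\alpha}$.

Under any prior, the uncertainty about $m$ at the coarser accuracy is therefore at most $T_l$ times the average uncertainty about one value at the finer accuracy. One random observation removes at least the latter amount. So $s$ observations multiply the remaining uncertainty by at most $T_l/s$, at the price of one level of accuracy.

At level $k$ the initial uncertainty is about $T_k$. After $k$ rounds it is about $T_0\cdots T_k/s^k$, which explains (2). The minimax theorem then removes the prior.

### 2.2 The Estimate for an Arbitrary Class

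For large $n$ set $N=N_n/(2\log^2n)$, and let $k$ attain the minimum in (2). Put
$$\tau=T_{k+1}^{-\alpha},\qquad \varepsilon_l=(k+1-l)(A+4)\,T_l^{-\alpha}\quad(l=0,\dots,k).$$
By (1), $\mathcal F$ is totally bounded. Choose a finite $\mathcal F'\subseteq\mathcal F$ such that each $f\in\mathcal F$ has distance less than $\tau/n^2$ from $\mathcal F'$. For $\omega\in\{0,\dots,n^2-1\}$ define
$$Q_\omega(y)=\tau\lfloor y/\tau+\omega/n^2\rfloor,\qquad \mathcal G_\omega=\{Q_\omega\circ f:f\in\mathcal F'\}.$$

The cube splits into finitely many measurable atoms on which all members of $\mathcal G_\omega$ are constant. A *rule* assigns an $\varepsilon_0$-small set $S\subseteq\mathcal G_\omega$ to each list of $n$ atoms and $n$ values in $Q_\omega([-1,1])$. There are finitely many rules. Choose a probability distribution on them that minimizes
$$\max_{g\in\mathcal G_\omega}\mathbf P\{g\notin S\},\tag{4}$$
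where $S$ is computed from the data $(X_i,g(X_i))$. This is a finite linear program.

Given the actual data, draw $\omega$ uniformly, draw a rule from the chosen distribution, and apply it to $(X_i,Q_\omega(m(X_i)))$. Let $g_S$ be a fixed element of the resulting set $S$. We define $m_n(x)$ as the smallest median of $g_S(x)$ with respect to these two draws. Thus $m_n$ is a nonrandomized function of the data. No computational efficiency is claimed.

### 2.3 The Estimate for a Convex Class

Let $\mathcal F$ be convex. Fix $N\ge2$, and put $\lambda=\Lambda(N)$, $\theta=2^{-\alpha-2}\lambda^{-2}$ and $L=\lfloor\log_2N\rfloor$. For $l=0,\dots,L$ let
$$\eta_l=A2^{-l\alpha},\qquad s_l=\lceil8\theta^{-2}2^l\log N\rceil,$$
and fix a realization $z^{(l)}$ of the design for the size $2^l$. Lemma 5 below provides functions $K_{l,x}$ with $\|K_{l,x}\|_1\le1$, $\|K_{l,x}\|_\infty\le2^l$ and
$$\Big|h(x)-\lambda\int K_{l,x}\,h\Big|\le\eta_l\qquad(h\in\mathcal F-\mathcal F).\tag{5}$$

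Start with any $g_{-1}\in\mathcal F$. In stage $l$ take $s_l$ unused observations, and compute from them
$$V_x=g_{l-1}(x)+\frac{\lambda}{s_l}\sum_iK_{l,x}(X_i)\big(m(X_i)-g_{l-1}(X_i)\big)\qquad(x\in z^{(l)}).$$
Let $g_l$ be the first member of a fixed dense sequence in $\mathcal F$ for which $\max_{x\in z^{(l)}}|g_l(x)-V_x|$ is within $\eta_l$ of its infimum over $\mathcal F$. The estimate is $\tilde m_n=g_L$.

## 3. MAIN RESULTS

The upper bound needs nothing beyond Definition 1.

**Theorem 1.** *Let $\mathcal F$ be $(\alpha,\Lambda)$-recoverable, and let $X_1,\dots,X_n$ be independent and uniform on $[0,1]^d$. For all large $n$, the estimate of Section 2.2 satisfies*
$$\sup_{m\in\mathcal F}\mathbf P\Big\{\|m_n-m\|_\infty>c_1(\log n)^{2\alpha+1}N_n^{-\alpha}\Big\}\le\frac{c_1}{\log n},$$
*where $c_1$ depends only on $\alpha$, $\Lambda$ and $A$.*

Only the logarithmic factor in this rate can be improved.

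**Theorem 2.** *Let $d\ge1$ and $\alpha>0$, and let $\Lambda:[1,\infty)\to(1,\infty)$ be nondecreasing and of at most polynomial growth. There are a translation invariant, $(\alpha,\Lambda)$-recoverable class $\mathcal F$ of continuous periodic functions and a constant $c_2>0$ such that, for independent uniform $X_1,\dots,X_n$,*
$$\liminf_{n\to\infty}\ \inf_{m_n}\ \sup_{m\in\mathcal F}\mathbf P\Big\{\|m_n-m\|_\infty\ge c_2(\log n)^{-6\alpha}N_n^{-\alpha}\Big\}\ge\frac14 .$$
*The infimum is over all estimates.*

**Remark 1.** A single class works for all $n$ in Theorem 2, and the observations are exact. Perturbations enter only through the hypothesis on the well chosen designs.

Particular classes can be easier than the worst one. Convexity is one reason.

**Theorem 3.** *Let $\mathcal F$ be convex and $(\alpha,\Lambda)$-recoverable, and let $X_1,\dots,X_n$ be independent and uniform. There is $c_3$, depending only on $\alpha$, such that for $N\ge2$ and $n\ge c_3\Lambda(N)^4N\log N$ the estimate of Section 2.3 satisfies*
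$$\sup_{m\in\mathcal F}\mathbf P\Big\{\|\tilde m_n-m\|_\infty>2^\alpha\big(8A\Lambda(N)+2\big)N^{-\alpha}\Big\}\le\frac4N .$$
*In particular, for constant $\Lambda$ the error is $O_{\mathbf P}((\log n/n)^\alpha)$, uniformly over $\mathcal F$.*

**Remark 2.** For constant $\Lambda$, the logarithm in Theorem 3 is necessary in general, by the lower bound of Bauer et al. (2017) and the example in Section 4. We do not claim that Theorem 3 is sharp for unbounded $\Lambda$.

## 4. APPLICATION TO SPECIAL CASES

**Corollary 1.** *The rate $N_n^{-\alpha}$ in Theorems 1 and 2 has the following order.*

*(a) If $\Lambda>1$ is constant, then*
$$N_n^{-\alpha}\asymp n^{-\alpha}\exp\sqrt{2\alpha\log\Lambda\,\log n}.$$

*(b) If $\Lambda(N)=CN^\gamma$ with $C>1$ and $\gamma>0$, then*
$$N_n^{-\alpha}\asymp n^{-\alpha\kappa},\qquad\kappa=\max_{k\ge1}\frac{k}{1+\rho+\dots+\rho^k},\qquad\rho=1+\frac\gamma\alpha .$$

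**Proof.** (a) Here $T_l=Nb^l$ with $b=\Lambda^{1/\alpha}$, so
$$\log n^*(N)=\log N+\min_{k\ge1}\Big(\frac{\log N}{k}+\frac{k+1}{2}\log b\Big)=\log N+\sqrt{2\log b\,\log N}+O(1).$$
Inversion gives $\log N_n=\log n-\sqrt{2\log b\,\log n}+O(1)$.

(b) We have $T_l\ge N^{\rho^l}$, with equality up to a constant factor for each fixed $l$. Hence $n^*(N)\asymp N^{1/\kappa}$. □

In (b), the maximum is attained at $k=1$ exactly when $\rho\ge(1+\sqrt5)/2$. The exponent is then $\alpha^2/(2\alpha+\gamma)$, which tends to zero as $\gamma\to\infty$. So the rate $N^{-\alpha}$ at well chosen points, without information on stability, guarantees no fixed positive exponent at random points.

As $\gamma\downarrow0$ the optimal $k$ tends to infinity, and $\alpha\kappa=\alpha-(1+o(1))\sqrt{2\alpha\gamma}$. For convex classes Theorem 3 gives the exponent $(\alpha-\gamma)/(1+4\gamma)=\alpha-O(\gamma)$. For small $\gamma$, convexity therefore gains a power of $n$.

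**Example.** Let $1\le d^*\le d$. Let $\mathcal F$ consist of all sums $\sum_{|J|=d^*}m_J(x_J)$ that are bounded by $1$, where each $m_J$ is $(p,C)$-smooth. This means that the derivatives of order $\lceil p\rceil-1$ are Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $C$. The class is convex.

Draw a uniform point $a$. Divide each $d^*$-dimensional coordinate slice through $a$ into the same number of congruent cubes, with about $N$ cubes in total. Draw one uniform point in each cube and list the points in random order. Each listed point is uniform on $[0,1]^d$.

Let $h\in\mathcal F-\mathcal F$. Local polynomial reproduction (Wendland (2005), Theorem 3.14) and Taylor's formula give $|h|\le c\|h\|_Z+cN^{-p/d^*}$ on each slice. By inclusion and exclusion, each $h(x)$ is a fixed linear combination of values of $h$ on the slices. So $\mathcal F$ is $(p/d^*,\Lambda)$-recoverable with constant $\Lambda$, and Theorem 3 gives the rate $(\log n/n)^{p/d^*}$. For $d^*=d$ this is the rate of Bauer et al. (2017).

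## 5. PROOFS

### 5.1 Proof of Theorem 1

Put $b=\Lambda(1)^{1/\alpha}>1$.

**Lemma 1.** *The minimum in (2) is attained, and the following hold.*

*(a) $N\exp\sqrt{2\log b\,\log N}\le n^*(N)\le N^2\Lambda(N)^{1/\alpha}$. In particular, $n^c\le N_n\le n$ for large $n$.*

*(b) $n^*(tN)\ge t\,n^*(N)$ for $t\ge1$.*

*(c) If $k$ attains the minimum, then $b^k\le T_k\le n^*(N)$.*

**Proof.** Since $T_l\ge Nb^l$, the $k$-th term in (2) is at least $N^{1+1/k}b^{k/2}$. This gives attainment and the lower bound in (a). The upper bound is the term $k=1$.

Replacing $N$ by $tN$ multiplies each $T_l$ by at least $t$, which gives (b).

For (c), divide $T_0\cdots T_k=n^*(N)^k$ by $T_0\cdots T_{k-1}\ge n^*(N)^{k-1}$. □

Let $\mathcal G$ be a finite class of measurable functions, each with finitely many values, and let $\pi$ be a distribution on $\mathcal G$. Define
$$R_\delta(\pi)=\min I(f;S).$$
The minimum is over all joint distributions of a function $f\sim\pi$ and a random $\delta$-small set $S\subseteq\mathcal G$ with $f\in S$ almost surely. Define $R_{\delta,x}(\pi)$ in the same way, but replace smallness by the condition $|g(x)-g'(x)|\le\delta$ for all $g,g'\in S$. Both quantities are graph entropies, and part (c) of the next lemma is Körner's subadditivity.

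**Lemma 2.**

*(a) If $\mathcal G$ is a union of $J$ sets that are $\delta$-small, then $R_\delta(\pi)\le\log J$.*

*(b) Some $\delta$-small set $S$ satisfies $\pi(S)\ge1-R_\delta(\pi)$.*

*(c) Suppose that $\max_j|g(z_j)-g'(z_j)|\le\delta$ implies $\|g-g'\|_\infty\le\varepsilon$ for $g,g'\in\mathcal G$. Then $R_\varepsilon(\pi)\le\sum_jR_{\delta,z_j}(\pi)$.*

*(d) For every $x$ we have $R_\delta(\pi)\ge R_{\delta,x}(\pi)+\mathbf E\,R_\delta\big(\pi(\cdot\mid f(x))\big)$.*

**Proof.** (a) Let $S$ be the first of the $J$ sets that contains $f$.

(b) The conditional law of $f$ given $S$ is supported on $S$. Its relative entropy with respect to $\pi$ is therefore at least $-\log\pi(S)\ge1-\pi(S)$. Now take expectations.

(c) Draw optimal sets $S_j$ for $R_{\delta,z_j}(\pi)$, conditionally independently given $f$. Their intersection contains $f$ and is $\varepsilon$-small. Conditional independence gives $I(f;(S_j)_j)\le\sum_jI(f;S_j)$.

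(d) For an optimal $S$, the chain rule gives
$$R_\delta(\pi)=I(f(x);S)+I(f;S\mid f(x)).$$
The last term is at least $\mathbf E\,R_\delta(\pi(\cdot\mid f(x)))$. To bound the other one, draw $S'$ from the conditional law of $S$ given $f(x)$, conditionally independently of $f$. Let $S''$ consist of all $g\in\mathcal G$ that agree at $x$ with some member of $S'$. Then $f\in S''$, and $S''$ is admissible for $R_{\delta,x}$. Hence
$$R_{\delta,x}(\pi)\le I(f;S')=I(f(x);S')=I(f(x);S).\qquad□$$

**Lemma 3.** *Let $n\ge k$, and let $\mathcal G$ be a union of $J$ sets that are $\varepsilon_k$-small. Suppose that for each $l<k$ there is a random design $Z$ of at most $T_l$ uniformly distributed points such that, for every realization,*
$$\|g-g'\|_Z\le\varepsilon_{l+1}\quad\Longrightarrow\quad\|g-g'\|_\infty\le\varepsilon_l\qquad(g,g'\in\mathcal G).$$
*Let $f$ have any distribution on $\mathcal G$ and be independent of the $X_i$. Then there is an $\varepsilon_0$-small set $S$, depending only on $(X_i,f(X_i))_{i\le n}$, with*
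$$\mathbf P\{f\notin S\}\le\frac{T_0\cdots T_{k-1}\,\log J}{\lfloor n/k\rfloor^k}.$$

**Proof.** Let $\pi_j$ be the posterior distribution after $j$ observations, and put $r_l(j)=\mathbf E\,R_{\varepsilon_l}(\pi_j)$. By Lemma 2(d), $r_l(j)$ is nonincreasing in $j$.

Integrate Lemma 2(d) over $x$, and average Lemma 2(c) over the design. For $l<k$ this yields
$$r_{l+1}(j)-r_{l+1}(j+1)\ \ge\ \mathbf E\int R_{\varepsilon_{l+1},x}(\pi_j)\,dx\ \ge\ \frac{r_l(j)}{T_l}.$$
Summing over $s=\lfloor n/k\rfloor$ consecutive indices and using monotonicity, we get
$$r_l(j+s)\le\frac{T_l}{s}\,r_{l+1}(j).$$
Therefore $r_0(n)\le r_0(ks)\le T_0\cdots T_{k-1}\,s^{-k}\,r_k(0)$. By Lemma 2(a), $r_k(0)\le\log J$. Now apply Lemma 2(b) to $\pi_n$. □

**Proof of Theorem 1.** We use the parameters of Section 2.2. By Lemma 1(b),
$$n^*(N)\le\frac{n^*(N_n/2)}{\log^2n}\le\frac{n}{\log^2n}.$$
Lemma 1(c) gives $k\le c\log n$ and $T_k\le n$. Since $\Lambda$ grows at most polynomially, $\log(2/\tau+3)\le c\log n$.

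We have $|Q_\omega(y)-y|\le\tau$. By (3), $2(\Lambda(T_l)+1)\tau\le4T_l^{-\alpha}$ for $l\le k$. So the design for the size $T_l$ satisfies
$$\|g-g'\|_\infty\le\Lambda(T_l)\|g-g'\|_Z+(A+4)T_l^{-\alpha}\qquad(g,g'\in\mathcal G_\omega).\tag{6}$$
For $l<k$, (3) and (6) give the implication required in Lemma 3. For $l=k$, (6) shows that the functions with given values on one realization of the design form an $\varepsilon_k$-small set. Hence we may take $J\le(2/\tau+3)^{T_k}$.

The posterior depends on the $X_i$ only through their atoms, so Lemma 3 provides a rule for every prior. By von Neumann's minimax theorem for finite games, the minimal value of (4) is at most
$$c\log n\,\frac{T_0\cdots T_k}{\lfloor n/k\rfloor^k}\le c\log n\,\Big(\frac{2k}{\log^2n}\Big)^k\le\frac{c}{\log n}.$$
The last step is immediate for $k\le2$. For $k\ge3$ and large $n$ it follows from $2k/\log^2n\le c/\log n$.

Now let $m\in\mathcal F$, and choose $m'\in\mathcal F'$ with $\|m-m'\|_\infty<\tau/n^2$. For each $x$ there is at most one $\omega$ with $Q_\omega(m(x))\ne Q_\omega(m'(x))$. So the rounded data of $m$ and $m'$ coincide with probability at least $1-1/n$. It follows that
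$$\mathbf P\{\|g_S-m\|_\infty>\varepsilon_0+2\tau\}\le c/\log n.$$
If the conditional probability of this event given the data is less than $1/2$, then the pointwise median is within $\varepsilon_0+2\tau$ of $m$. By Markov's inequality, this fails with probability at most $2c/\log n$. Finally,
$$\varepsilon_0+2\tau\le c\,N^{-\alpha}\log n\le c(\log n)^{2\alpha+1}N_n^{-\alpha}.\qquad□$$

### 5.2 Proof of Theorem 2

We work on $\mathbb T$. For $d>1$, let the functions depend on the first coordinate only.

The construction hides one bit so that every shift of a coarse grid detects it, while a much larger random sample often does not. To obtain a translation invariant class, we add a fixed function from which the translation can be read. It is provided by the following lemma, proved in the appendix.

**Lemma 4.** *Let $0<\beta<1$ and $\Gamma>1$. There are a continuous $u:\mathbb T\to[-1,1]$ vanishing outside $[1/2,3/4]$ and constants $c_4,c_5,c_6>0$ such that, for every $s$, the function $D_s=u(\cdot+s)-u$ satisfies*
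$$c_4|s|^\beta\le\|D_s\|_\infty\le c_5|s|^\beta,$$
*and $|D_s|\ge\|D_s\|_\infty/\Gamma$ on a set of measure at least $c_6$.*

**Step 1: A tree for each scale.** Let $i\ge i_0$, where $i_0\ge4$ is sufficiently large. Constants below do not depend on $i$. Start the recursion (2) at $T_0=2^i$, and choose a power of two $M=M_i$ with
$$\frac{n^*(2^i)}{2i^5}<M\le\frac{n^*(2^i)}{i^5}.$$
By Lemma 1(a), $2^i<M\le2^{ci}$. Let $L\ge1$ be the first index with $T_L\ge M$, and put $r=\log_2M+2$. Then $L\le ci$ and $r\le ci$. For $l<L$ let $B_l$ be the largest power of two not exceeding $T_l$, and put $B_L=M$.

A *cell* is a dyadic interval of length $1/M$. We build a tree of depth $L$ whose nodes are distinct cells. The root has level $0$. Each node of level $l<L$ is assigned $r$ dyadic intervals of length $1/B_l$, and all cells in these intervals are its children. The children form $M/B_l$ *groups* of size $r$, the $j$-th group consisting of the $j$-th cell of each interval.

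The number of leaves is at most $(2rM)^L/(T_0\cdots T_{L-1})$. For $L=1$ this equals $2rM/2^i$. For $L\ge2$ we have $T_0\cdots T_{L-1}\ge n^*(2^i)^{L-1}$, so the number is at most
$$2rM\,(2r/i^5)^{L-1}\le4r^2M/i^5.$$
There are at most twice as many nodes as leaves. In both cases the total length required is therefore at most $c/i^3$.

The middle third of $[1/(i+1),1/i]$ contains a dyadic interval $J_i$ of length at least $1/(12i(i+1))$. We place the root and all assigned intervals disjointly in $J_i$, from left to right in order of decreasing length.

A labeling $\sigma$ of the nodes by $0$ and $1$ is *admissible* if the labels in every group sum, modulo $2$, to the label of their parent. The admissible labelings form a group under addition modulo $2$.

Put $a_l=(1+1/i)^{l-L}\,T_l^{-\alpha}$. Then
$$c\,2^{-i\alpha}\le a_0\le2^{-i\alpha},\qquad a_l\le B_l^{-\alpha},\qquad\frac{a_l}{a_{l+1}}=\frac{\Lambda(T_l)}{1+1/i}\ge1.\tag{7}$$
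Let $\psi(x)=\max\{0,\min\{3x,1,3-3x\}\}$. On a node $v$ of level $l$ with left endpoint $x_v$, define
$$w_\sigma(x)=a_l\,\sigma(v)\,\psi(M(x-x_v)),$$
and put $w_\sigma=0$ outside the nodes. Fix $\beta\in(0,1)$ so small that $M_i^\beta\le2^{i\alpha/2}$ for all large $i$. Then
$$|w_\sigma(x)-w_\sigma(y)|\le a_0\min\{1,3M|x-y|\}\le3\cdot2^{-i\alpha/2}|x-y|^\beta.\tag{8}$$

**Step 2: Shifted grids read the tree.** For $N\ge6$ choose the integer $q$ with $N/4<3\cdot2^q\le N/2$. Let $G_N$ be the subgroup of $\mathbb T$ of order $3\cdot2^q$. We claim that for admissible $\sigma,\sigma'$ and any $t\in\mathbb T$, the function $\Delta=(w_\sigma-w_{\sigma'})(\cdot+t)$ satisfies
$$\|\Delta\|_\infty\le\frac{\Lambda(N)}{1+1/i}\,\|\Delta\|_{G_N}+6^\alpha N^{-\alpha}.\tag{9}$$

Assume $\sigma\ne\sigma'$, and let $v$ be a node of smallest level $l$ at which they differ. Then $\|\Delta\|_\infty=a_l$. If $B_l>2^q$, then $B_l>N/6$, and (9) follows from (7).

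Otherwise $G_N+t$ contains the three sets $t+e/3+B_l^{-1}\mathbb Z$ with $e=0,1,2$. Since $M$ is not divisible by $3$, one of the numbers $M(t+e/3)$ has fractional part in $[1/3,2/3]$. The corresponding set meets all dyadic intervals of length $1/B_l$ in the same relative position, and this position lies in the middle third of a cell.

If $l=L$, the set meets the middle third of $v$, so $\|\Delta\|_{G_N}=a_L$ and (9) holds. If $l<L$, it meets the middle third of every cell in one group of children of $v$. By admissibility, the labelings differ somewhere in this group, so $\|\Delta\|_{G_N}\ge a_{l+1}$. Since $T_l<2B_l\le N$, (9) again follows from (7).

**Step 3: The class and its designs.** Take $u$ from Lemma 4 with $\Gamma=\Lambda(1)^{1/2}$. Let $\mathcal F$ consist of all functions
$$(u+w)(\cdot+s),\qquad s\in\mathbb T,\quad w=\sum_{i\ge i_0}w_{\sigma_i},$$
where $\sigma_i$ is an admissible labeling of the $i$-th tree. This class is translation invariant, and its members are continuous and bounded by $1$.

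Put $\eta=N^{-\alpha}/\Lambda(N)$. For large $N$ there is a set $P_N$ of at most $N/2$ points such that every function $D=u(\cdot+s)-u(\cdot+t)$ satisfies
$$\|D\|_\infty\le\Gamma\|D\|_{P_N}+c\eta.\tag{10}$$
Indeed, first restrict $s$ and $t$ to a grid of mesh at most $\eta^{1/\beta}$ that gives at most $N^c$ pairs. By Lemma 4, $\lfloor N/2\rfloor$ independent uniform points satisfy $\|D\|_\infty\le\Gamma\|D\|_{P_N}$ for all these pairs, except with probability at most $N^c(1-c_6)^{\lfloor N/2\rfloor}<1$. The Hölder continuity of $u$ then gives (10) for all pairs.

Our design is $Z=G_N\cup P_N$, which has at most $N$ points.

**Step 4: Verification of (1).** It suffices to treat large $N$, since bounded $N$ are covered by enlarging $A$. Let $f=(u+w)(\cdot+s)$, $g=(u+w')(\cdot+t)$ and $\delta=\|f-g\|_Z$. Write
$$f-g=D+\sum_iW_i+\sum_i\Delta_i,$$
where $D$ is as above and
$$W_i=w_{\sigma_i}(\cdot+s)-w_{\sigma_i}(\cdot+t),\qquad\Delta_i=(w_{\sigma_i}-w_{\sigma_i'})(\cdot+t).$$

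Call $i$ *near* if $|s-t|<1/(3i(i+1))$, and let $U$ be the union of the sets $J_i-t$ over all near $i$. For near $i$ and $x\in J_i-t$, both $x+s$ and $x+t$ lie in $[1/(i+1),1/i]$. Hence
$$D=0\quad\text{and}\quad f-g=W_i+\Delta_i\qquad\text{on }J_i-t.\tag{11}$$
If $i$ is not near, (7) gives $\|\Delta_i\|_\infty\le3i(i+1)2^{-i\alpha}|s-t|^\beta$. For every $i$, (8) gives $\|W_i\|_\infty\le3\cdot2^{-i\alpha/2}|s-t|^\beta$. Moreover $|s-t|^\beta\le\|D\|_\infty/c_4$.

Fix $\xi\in(0,1/\Gamma)$ with $(1+\xi)\Gamma/(1-\Gamma\xi)\le\Lambda(1)$. For large $i_0$, the preceding bounds give $|f-g-D|\le\xi\|D\|_\infty$ outside $U$. As $D$ vanishes on $U$, we get $\|D\|_{P_N}\le\delta+\xi\|D\|_\infty$. With (10) this yields
$$(1+\xi)\|D\|_\infty\le\Lambda(1)\delta+c\eta.\tag{12}$$
The left side bounds $|f-g|$ outside $U$, as required.

Now let $i$ be near. For large $i_0$, (8) and (12) give $\|W_i\|_\infty\le\delta/(2i)+c\eta$. By (11), $\|\Delta_i\|_{G_N}\le\delta+\|W_i\|_\infty$. Using (9) and $\Lambda(N)\ge1+1/i$, we obtain on $J_i-t$
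$$|f-g|\le\frac{\Lambda(N)}{1+1/i}\big(\delta+2\|W_i\|_\infty\big)+6^\alpha N^{-\alpha}\le\Lambda(N)\delta+cN^{-\alpha}.$$
This proves (1). By translation invariance, $\mathcal F$ is $(\alpha,\Lambda)$-recoverable.

**Step 5: Random points do not read the tree.** Given $n$, let $i$ be the smallest integer with $2^i\ge2N_n\log^6n$. Lemma 1 gives $i\to\infty$, $i\le c\log n$ and
$$n^*(2^i)\ge n^*(2N_n)\log^6n>n\log^6n.$$
So $M_i\ge8n$ for large $n$. Let $m=u+w_\sigma$, where $\sigma$ is uniform on the admissible labelings of the $i$-th tree and independent of the sample.

Extend the sample to an infinite sequence, and let $\nu$ be an independent Poisson variable with mean $2n$. Call a cell *hit* if it contains one of $X_1,\dots,X_\nu$. Cells are hit independently, each with probability at most $2n/M\le1/4$.

Call a node *free* if it is not hit and each of its groups contains a free child. For a leaf the second condition is empty. Every node is free with probability at least $1/2$. This follows by induction from the leaves: different children have disjoint subtrees, so a node fails to be free with probability at most
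$$\frac14+M2^{-r}=\frac12 .$$

Suppose that the root is free. Label it $1$. Recursively, in each group of each node labeled $1$, give the label $1$ to exactly one free child. Label all other nodes $0$. The result is an admissible labeling $\sigma^*$ that equals $1$ at the root and vanishes on all hit cells.

Since $\mathbf P\{\nu\ge n\}\to1$, the following event has probability at least $1/2-o(1)$: some admissible $\sigma^*$ has root label $1$ and vanishes on all nodes containing one of $X_1,\dots,X_n$.

Condition on sample points in this event, and fix such a $\sigma^*$. The labelings $\sigma$ and $\sigma+\sigma^*$ are equally likely and produce the same data. Their functions differ by $a_0$ at the center of the root. So every estimate has error at least $a_0/2$ with conditional probability at least $1/2$. By (7), $a_0\ge c(\log n)^{-6\alpha}N_n^{-\alpha}$. □

### 5.3 Proof of Theorem 3

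**Lemma 5.** *If $\mathcal F$ is convex and $(\alpha,\Lambda)$-recoverable, then the functions $K_{l,x}$ required in (5) exist.*

**Proof.** The set $\mathcal K=\{K:\|K\|_1\le1,\ \|K\|_\infty\le2^l\}$ is convex and weakly compact in $L_2$.

Fix $h\in\mathcal F-\mathcal F$. In the random design $Z$ for the size $2^l$, select the first point at which $|h|$ is largest. Since each design point is uniform, the selected point has a density $p\le2^l$. Then $K=p\operatorname{sign}h$ belongs to $\mathcal K$, and $\int Kh=\mathbf E\|h\|_Z$. Taking expectations in (1) shows that
$$\sup_{h\in\mathcal F-\mathcal F}\ \min_{K\in\mathcal K}\Big(h(x)-\lambda\int Kh\Big)\le\eta_l .$$
Both sets are convex, $\mathcal K$ is weakly compact, and the expression is affine in each argument and weakly continuous in $K$. Under these conditions the minimax theorem of Fan (1953) allows us to interchange the supremum and the minimum. The symmetry of $\mathcal F-\mathcal F$ then gives (5). □

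**Proof of Theorem 3.** The estimate uses $\sum_ls_l\le c_3\lambda^4N\log N$ observations.

Put $e_l=\|g_l-m\|_\infty$. Condition on the stages before $l$, and let $h=m-g_{l-1}$. The variables $K_{l,x}(X_i)h(X_i)$ have variance at most $2^le_{l-1}^2$ and differ from their mean by at most $2^{l+1}e_{l-1}$. By Bernstein's inequality, their average deviates from $\int K_{l,x}h$ by more than $\theta e_{l-1}$ with probability at most
$$2\exp\Big(-\frac{s_l\theta^2}{4\cdot2^l}\Big)\le\frac2{N^2}.$$
There are at most $2N$ pairs $(l,x)$. Together with (5), this shows that with probability at least $1-4/N$ all of them satisfy
$$|V_x-m(x)|\le\eta_l+\lambda\theta e_{l-1}.$$

On this event, the choice of $g_l$ gives $\|g_l-m\|_{z^{(l)}}\le3\eta_l+2\lambda\theta e_{l-1}$. By (1),
$$e_l\le4\lambda\eta_l+2^{-\alpha-1}e_{l-1}.$$
Since $e_{-1}\le2$, induction gives $2^{l\alpha}e_l\le8A\lambda+2$. The asserted bound follows from $2^L>N/2$. For constant $\Lambda$, take $N=cn/\log n$ with $c$ small. □

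## APPENDIX: Proof of Lemma 4

With $\psi$ as in Section 5.2, put
$$V(x)=\sum_{j\ge0}2^{-\beta j}\cos(2\pi2^jx),\qquad\chi(x)=\psi(4x-2)\qquad(0\le x<1).$$
We take $u=\chi V$ and normalize it at the end.

For $s\ne0$ choose the integer $J\ge0$ with $1/4<2^J|s|\le1/2$. The $j$-th term of $V_s=V(\cdot+s)-V$ is a sinusoid of frequency $2^j$ and amplitude
$$2^{1-\beta j}|\sin(\pi2^js)|\le4\pi|s|^\beta\,2^{-\min\{\beta,1-\beta\}|j-J|}.\tag{13}$$
For $j=J$ the amplitude is at least $\sqrt2\,|s|^\beta$. Since $\chi$ is Lipschitz, $\|D_s-\chi V_s\|_\infty\le c|s|$. Together with (13), this proves the upper bound on $\|D_s\|_\infty$.

Choose $\theta>0$ with $(1-3\theta)/(1+2\theta)\ge1/\Gamma$. By (13), there are an integer $\ell$ and $s_0>0$ such that the following holds for $0<|s|\le s_0$. We have $J\ge\ell$, and the sum $H_s$ of the terms of $V_s$ with $|j-J|\le\ell$ satisfies
$$\|D_s-\chi H_s\|_\infty\le2\theta|s|^\beta.$$
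By orthogonality, $\|H_s\|_\infty\ge\|H_s\|_2\ge|s|^\beta$.

We can write $H_s(x)=p(2^{J-\ell}x)$, where $p$ is a trigonometric polynomial of degree at most $4^\ell$. Bernstein's inequality $\|p'\|_\infty\le2\pi4^\ell\|p\|_\infty$ shows that $|H_s|\ge(1-\theta)\|H_s\|_\infty$ on at least a fraction $\theta/(\pi4^\ell)$ of each period. After decreasing $s_0$, complete periods cover at least half of the interval $\{\chi=1\}$. Hence, on a set whose measure is bounded below independently of $s$,
$$|D_s|\ge(1-3\theta)\|H_s\|_\infty.$$
On the other hand, $\|D_s\|_\infty\le(1+2\theta)\|H_s\|_\infty$. This proves both remaining assertions for $0<|s|\le s_0$.

Finally, $u$ is nonzero and supported on an arc of length $1/4$. Every $s\ne0$ has a multiple in $[1/3,2/3]$, so no such $s$ is a period of $u$. By compactness, $\|D_s\|_\infty$ is bounded away from zero for $|s|\ge s_0$. The functions $D_s$ are equicontinuous, so for these $s$ we have $|D_s|\ge\|D_s\|_\infty/\Gamma$ on an arc of fixed length. The case $s=0$ is trivial. Dividing $u$ by $\|u\|_\infty$ completes the proof. □
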